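# The Price of Parameter-Free Patch Defenses: A Sharp Accuracy–Robustness Trade-off for Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

PatchGuard turns defense against an adversarial patch into the aggregation of a feature map with one corrupted window. It leaves open how far aggregation can be improved, and whether the defender must know the patch shape. We answer both questions for two classes, independent Gaussian features, and one axis-parallel rectangular patch.

For small patches and small clean-accuracy loss, a Kraft-type inequality determines the attainable robustness up to a factor $1\pm o(1)$. Each dyadic patch shape consumes its own share of clean accuracy, and the shares add. The lower bound holds for every classifier. A matching defense exists, although we do not compute it efficiently in general.

For a known dyadic shape covering a fraction $\alpha\to0$ of the map, the optimal loss of robust accuracy is $\Theta(\sqrt{\alpha\ln(1/\alpha)})$, and we find the leading constant. Double masking of the feature sum, with $\mathrm{poly}(1/\alpha)$ masks of area $O(\alpha)$, loses at least $\sqrt2-o(1)$ times as much. If the patch size is unknown, the best competitive ratio on $n$ features is $\Theta(\sqrt{\ln n/\ln\ln n})$.

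## 1 Introduction

A patch attacker overwrites one region of an image with arbitrary content. Xiang, Bhagoji, Sehwag and Mittal [1] observed that small receptive fields confine the damage to one window of the feature map. Their PatchGuard defense masks a suspicious window and sums the remaining evidence. PatchCleanser [2] later introduced double masking, and PatchCURE [3] applied it to feature maps.

These defenses need an estimate of the patch shape, and they give up some clean accuracy. The PatchGuard paper [1, §6.2] asks for aggregation with a better trade-off, and for *parameter-free* aggregation that needs no such estimate. A certificate for one algorithm cannot tell us how far these goals can be met. That requires a bound on all defenses.

### 1.1 Contributions

We prove such a bound, and match it, in the Gaussian model that Delgosha, Hassani and Pedarsani [4, 5] used for sparse attacks. In this model the ordinary feature sum is the optimal clean classifier.

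**Insight: different shapes are paid for separately.** Give each dyadic shape $j$ a threshold $\lambda_j$, where smaller thresholds mean more robustness. Up to constant factors and an arbitrarily small relative change in the robustness gaps, the thresholds are attainable with small clean loss $\varepsilon$ exactly when
$$\sum_j e^{-\lambda_j^2/2}\lesssim\varepsilon .$$
In particular, the accuracy spent on one patch size cannot be reused for a very different size.

**Insight: overlapping windows can be protected one at a time.** We give a clipping step that protects one window and preserves all earlier guarantees, however the windows overlap.

Our results, all for this model and one rectangular patch, are as follows.

1. For small patches, the inequality is sufficient (Theorem 1) and necessary for every classifier (Theorem 2).
2. For a known small dyadic shape, we find the first-order frontier between clean and robust accuracy. Masking boundedly many windows of the sum misses the optimal robust loss by a factor of at least $\sqrt2-o(1)$ (Corollaries 1–3).
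3. For unknown shapes, we obtain an iterated-logarithm penalty with its exact constant, and the optimal order of the competitive ratio (Corollaries 4 and 5).

## 2 Problem Formulation

### 2.1 Classification Model

The feature map is an $L\times L$ grid, where $L$ is a power of two and $n=L^2$. Let $\mathbf e=n^{-1/2}(1,\dots,1)$ and $P_t=\mathcal N(t\mathbf e,I_n)$. Fix $\theta>0$. The label $y$ is uniform on $\{\pm1\}$, and the features are $x\sim P_{y\theta}$.

Write $S=\langle x,\mathbf e\rangle$ and $x=z+S\mathbf e$. Under $P_t$, the score $S\sim\mathcal N(t,1)$ is independent of $z$, and the law of $z$ does not depend on $t$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. The Bayes classifier is $\operatorname{sign}S$, with accuracy $\Phi(\theta)$.

The values $\Phi(x_i)$ can also be read as pixels in $[0,1]$. Our lower bounds therefore apply to every image classifier on that distribution, whatever its receptive field.

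### 2.2 Attack Formulation

A *shape* is a pair of side lengths $q=(w_1,w_2)$, and its area is $\alpha_q=w_1w_2/n$. The attacker knows $x$, $y$ and the defense. It picks a window of shape $q$ anywhere in the grid and overwrites it arbitrarily.

A shape is *dyadic* if both sides are powers of two. Its position is still unrestricted. We write $[q]$ for the dyadic shape obtained by rounding both sides of $q$ down.

### 2.3 Defense Formulation

A defense is any Borel map $g:\mathbb R^n\to\{\pm1\}$. Let $\mathrm{acc}(g)$ be its clean accuracy. Let $\mathrm{rob}_q(g)$ be the probability that it is correct under every attack of shape $q$; this bounds any certified accuracy from above. Define
$$\varepsilon(g)=\Phi(\theta)-\mathrm{acc}(g),\qquad \mathrm{gap}_q(g)=\mathrm{acc}(g)-\mathrm{rob}_q(g),$$
$$\mathrm{loss}_q(g)=\varepsilon(g)+\mathrm{gap}_q(g),\qquad \mathrm{opt}_q=\inf_g\mathrm{loss}_q(g).$$

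Expectations $\mathbb E$ are under $P_0$. Comparing $g$ with the Bayes classifier on each line parallel to $\mathbf e$ gives $\varepsilon(g)=\mathbb E\,\varepsilon_z$, where
$$\varepsilon_z=\int \mathbf 1\{g(z+s\mathbf e)\ne\operatorname{sign}s\}\,\omega(s)\,ds,\qquad \omega(s)=\tfrac12|\varphi(s-\theta)-\varphi(s+\theta)|. \tag{1}$$
We have $\theta e^{-\theta^2/2}|s|\varphi(s)\le\omega(s)\le|s|$ and $\int\omega\le1$.

### 2.4 Terminology

**The trade-off function.** Set
$$D(t)=\Phi(\theta)-\Phi(\theta-t),\qquad \Lambda(\alpha)=\sqrt{2\ln(1/\alpha)},$$
$$\Delta(\alpha,\lambda)=\sqrt\alpha\,\big(\lambda+\min\{\lambda,\Lambda(\alpha)\}\big),\qquad \Gamma(\alpha,\lambda)=D(\Delta(\alpha,\lambda)).$$
The function $D$ is increasing and 1-Lipschitz, and $D(t)\sim\varphi(\theta)t$ as $t\to0$. For each $H>0$ there is $\gamma_H\in(0,1)$ with $D(t)\ge\gamma_Ht$ on $[0,H]$. Constants may depend on $\theta$ but never on $n$.

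**Standard facts.** We use the following; see [6, 7, 8].

- **(F1) Concentration.** A $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$. It exceeds its mean by $t\sigma$ or more with probability at most $e^{-t^2/2}$.
- **(F2) Hermite polynomials.** If $Y,Y'$ are jointly Gaussian and standard with correlation $\rho$, the normalized Hermite polynomials satisfy $\mathbb E\,h_k(Y)h_l(Y')=\rho^k\mathbf 1\{k=l\}$.
- **(F3) Slepian's inequality.** If $k$ jointly Gaussian standard variables have nonpositive correlations, all are at least $a$ with probability at most $\bar\Phi(a)^k$.
- **(F4) Mills' ratio.** For $a\ge1$, $\bar\Phi(a)\ge\varphi(a)/(2a)$.
- **(F5) Maximal inequality.** For a finite measure $\nu$ on $\mathbb R$, the set of $\tau$ with $\nu([\tau-r,\tau+r])>Ar$ for some $r>0$ has length at most $6\nu(\mathbb R)/A$.

## 3 Sequential Clipping

### 3.1 Why does robustness cost clean accuracy?

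This subsection gives intuition only. A window of area $\alpha$ contributes noise of size $\sqrt\alpha$ to $S$. Clipping every such contribution at $\pm\lambda\sqrt\alpha$ discards roughly a fraction $e^{-\lambda^2/2}$ of the information.

The attacker then finds the window that most favors the true class. Its contribution is about $\min\{\lambda,\Lambda(\alpha)\}\sqrt\alpha$, and the attacker replaces it by $-\lambda\sqrt\alpha$. The score moves by $\Delta(\alpha,\lambda)$.

Two things need proof. Clipping must be made to work for overlapping windows of many shapes, and all other defenses must be shown to do no better.

### 3.2 The Clipping Step

Call $f:\mathbb R^n\to\mathbb R$ *regular* if, for all $x,x'$,
$$f(x')-f(x)\le n^{-1/2}\sum_i(x_i'-x_i)_+ .$$
The score $S$ is regular, and so is the maximum of two regular functions.

For a set of cells $R$, let $\sigma_R=\sqrt{|R|/n}$. A regular function is $\sigma_R$-Lipschitz in the coordinates $x_R$. Let $\mathbb E_R$ average over those coordinates under $P_0$. Write $[t]_c$ for $t$ clipped to $[-c,c]$.

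Given $R$ and $\lambda\ge1$, put $p=e^{-\lambda^2/2}$ and $c=(\lambda+1)\sigma_R$. Define
$$Tf=m+(1-p)\,[f-m]_c , \tag{2}$$
where $m$ is the function of the cells outside $R$ for which $\mathbb E_RTf=\mathbb E_Rf$. Equivalently,
$$\mathbb E_R\,\chi(f-m)=0,\qquad \chi(t)=pt+(1-p)(t-[t]_c). \tag{3}$$
The slopes of $\chi$ lie in $[p,1]$, so $m$ exists and is unique. It acts as a masked score, because it ignores $R$.

### 3.3 The Defense

> **Algorithm 1: Sequential clipping**
>
> **Input:** a list of masks $R$ with thresholds $\lambda_R\ge1$, and an offset $\tau\in[-1,1]$.
>
> 1. Set $F\leftarrow S$.
> 2. For each $(R,\lambda_R)$ in the list, set $F\leftarrow TF$ using (2).
> 3. Predict $g(x)=+1$ if $F(x+\tau\mathbf e)>\tau$, and $-1$ otherwise.

The offset is fixed once and is known to the attacker. It lets us avoid levels at which $F$ might accumulate probability.

## 4 Provable Robustness Analysis

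### 4.1 Guarantees for Sequential Clipping

We begin with a single step.

**Lemma 1.** *Let $f,f'$ be regular, and write $\sigma=\sigma_R$.*

*(a) $T$ preserves order and expectation, and commutes with adding constants. Both $m$ and $Tf$ are regular. If $f$ ignores a set of cells, so does $Tf$.*

*(b) For $t\ge0$, $\ \mathbb E(|Tf-Tf'|-t)_+\le\mathbb E(|f-f'|-t)_+$.*

*(c) For $t\ge0$, $\ P_0(|f-m|\ge(t+1)\sigma)\le2e^{-t^2/2}$.*

*(d) $\mathbb E[S(f-Tf)]\le3p\sigma^2$.*

*Proof.* (a) By (3), $m$ is a nondecreasing functional of the map $x_R\mapsto f(x)$, and it commutes with adding constants. The right side of (2) is nondecreasing in both $f$ and $m$. This gives the claims on order and constants. The claims on expectation and ignored cells follow from the definition.

For regularity, fix $x,x'$ and let $t=n^{-1/2}\sum_i(x_i'-x_i)_+$. For all contents $v$ of $R$, we have $f(v,x'_{R^c})\le f(v,x_{R^c})+t$. Hence $m(x')\le m(x)+t$. Since also $f(x')\le f(x)+t$, we get $Tf(x')\le Tf(x)+t$.

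(b) We use the argument of Crandall and Tartar [9]. Let $f''=\max\{f',f+t\}$. By (a), $(Tf'-Tf-t)_+\le Tf''-Tf-t$. The right side has expectation $\mathbb E(f''-f-t)=\mathbb E(f'-f-t)_+$. Exchange $f$ and $f'$, and add the two bounds.

(c) Suppose $m\ge\mathbb E_Rf$. By (3) and (F1),
$$p(m-\mathbb E_Rf)\le\mathbb E_R(f-\mathbb E_Rf-c)_+\le\sigma\int_\lambda^\infty e^{-t^2/2}dt\le p\sigma .$$
The other case is symmetric. So $|m-\mathbb E_Rf|\le\sigma$, and (F1) gives the claim.

(d) The function $f-Tf=\chi(f-m)$ has zero $\mathbb E_R$-mean. Gaussian integration by parts and (c) give
$$\mathbb E[S\chi(f-m)]=n^{-1/2}\sum_{i\in R}\mathbb E\,\partial_i\big(\chi(f-m)\big)\le\sigma^2\big(p+P_0(|f-m|\ge c)\big)\le3p\sigma^2.\qquad\square$$

These properties carry each mask's guarantee through all later steps.

**Lemma 2.** *The final score $F$ of Algorithm 1 is regular. For each mask $R$ in the list there is a function $M_R$, ignoring $R$, such that*
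$$|F-M_R|\le(\lambda_R+1)\sigma_R\quad\text{everywhere}, \tag{4}$$
$$P_0\big(|F-M_R|\ge(t+2)\sigma_R\big)\le2e^{-t^2/2}\quad\text{for }t\ge1. \tag{5}$$
*Let $\kappa=3\sum_R\sigma_R^2e^{-\lambda_R^2/2}$. Then, for every $\tau\in[-1,1]$,*
$$\mathbb E(1-\partial_{\mathbf e}F)\le\kappa,\qquad \mathbb E(F-S)^2\le2\kappa,\qquad \varepsilon(g)\le2\kappa/\bar\Phi(2). \tag{6}$$

*Proof.* Regularity follows from Lemma 1(a). Let $f$ and $m$ be the score and center at the step for $R$. Obtain $M_R$ by applying all later steps to $m$. By Lemma 1(a), $M_R$ ignores $R$, and the inequalities $m-c\le Tf\le m+c$ survive those steps. This proves (4).

Since $|Tf-m|\le|f-m|$, Markov's inequality and Lemma 1(b,c) bound the probability in (5) by
$$\sigma_R^{-1}\,\mathbb E\big(|f-m|-(t+1)\sigma_R\big)_+\le\int_t^\infty2e^{-u^2/2}du\le2e^{-t^2/2}.$$

Summing Lemma 1(d) over the steps gives $\mathbb E\,\partial_{\mathbf e}F=\mathbb E[SF]\ge1-\kappa$. Also $\mathbb EF=0$, so $\mathbb EF^2\le1$ by (F1). The first two bounds in (6) follow.

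For the third, regularity makes $G_z(u)=F(z+u\mathbf e)-u$ nonincreasing. Define $b_z\ge0$ by $b_z^2=\int G_z^2\varphi\,/\,\bar\Phi(2)$. Suppose $0<r\le1$ and $g(z+r\mathbf e)=-1$. Then $G_z(\tau+r)\le-r$, so $G_z\le-r$ on $[2,\infty)$ and $r\le b_z$. Likewise, $g(z-r\mathbf e)=+1$ implies $r\le b_z$.

The prediction is monotone along $\mathbf e$. So if $b_z<1$, it differs from $\operatorname{sign}S$ only where $|S|\le b_z$, and (1) gives $\varepsilon_z\le b_z^2$. This also holds trivially if $b_z\ge1$. Now average over $z$. $\square$

**Theorem 1 (sufficiency).** *For every $\theta>0$ and $\eta\in(0,1)$ there are $\delta,C>0$ with the following property. Let $J$ be a set of dyadic shapes of area at most $\delta$, and let $\lambda_j\ge0$ satisfy*
$$K:=\sum_{j\in J}e^{-\lambda_j^2/2}\le\delta .$$
*Then a single defense $g$ has $\varepsilon(g)\le CK$ and*
$$\mathrm{gap}_q(g)\le(1+\eta)\,\Gamma(\alpha_q,\lambda_{[q]})\quad\text{for every shape }q\text{ with }[q]\in J.$$

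*Proof.* Choose $H$ with $(1+\eta)D(H)\ge\Phi(\theta)$. Let $\zeta=\eta\gamma_H/11$, and fix a power of two $k\ge2/\zeta$. We take $\delta$ small in terms of these constants.

**Masks.** For $j=(w_1,w_2)\in J$, consider the grid with spacings $\max\{1,w_i/k\}$. Enlarge each window of each shape $q$ with $[q]=j$ outward to this grid. The resulting mask $R$ has $\sigma_R\le(1+\zeta)\sqrt{\alpha_q}\le4\sqrt{\alpha_j}$.

There are at most $k^2/\alpha_j$ choices of corner and $(4k)^2$ choices of sides. Run Algorithm 1 on the distinct masks of each $j$, with threshold $\lambda_j$. Then $\kappa=O(k^4K)$, and (6) gives $\varepsilon(g)\le CK$.

**Offset.** Let $\Omega$ be the set on which $|F-S|\le\zeta$, $\ \partial_{\mathbf e}F\ge1-\zeta$, and
$$|F-M_R|\le\big((1+\zeta)\Lambda(\alpha_j)+2\big)\sigma_R$$
for every $j$ and each of its masks. Since $\partial_{\mathbf e}F\le1$, (5) and (6) give
$$P_0(\Omega^c)\le2\kappa/\zeta^2+\kappa/\zeta+32k^4\sum_{j\in J}\alpha_j^{2\zeta}.$$
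At most $i+1$ dyadic shapes have area $2^{-i}$. So this bound tends to zero with $\delta$, uniformly in $n$ and $J$.

Define $\nu(I)=\mathbb E\big[e^{(1+\theta)|S|}\mathbf 1_{\Omega^c}\mathbf 1\{F\in I\}\big]$. By Cauchy–Schwarz, $\nu(\mathbb R)$ also tends to zero with $\delta$. By (F5), we can fix $\tau\in[-1,1]$ with
$$\nu([\tau-r,\tau+r])\le\zeta r\quad\text{for all }r>0. \tag{7}$$

**Effect of a patch.** Fix $q$, let $j=[q]$, and put $\Delta=\Delta(\alpha_q,\lambda_j)$. Write $\tilde x=x+\tau\mathbf e$. By (4), a patch inside a mask $R$ changes $F(\tilde x)$ by at most
$$(\lambda_j+1)\sigma_R+|F(\tilde x)-M_R(\tilde x)|.$$
As $\delta\to0$, we have $\lambda_j\to\infty$ and $\Lambda(\alpha_j)/\Lambda(\alpha_q)\to1$ uniformly. For small $\delta$, the change is therefore always at most $3\Delta$. When $\tilde x\in\Omega$, it is at most $\Delta'=(1+3\zeta)\Delta$.

Take $y=+1$; the other label is symmetric. We bound the probability that $x$ is classified correctly but can be attacked.

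*Case I: $\tilde x\notin\Omega$.* We need $|F(\tilde x)-\tau|\le3\Delta$. The density of $\tilde x$ relative to $P_0$ is at most $e^{(1+\theta)|S|}$. By (7), this case has probability at most $3\zeta\Delta$.

*Case II: $\tilde x\in\Omega$.* We need $0<F(\tilde x)-\tau\le\Delta'$. Fix $z$ and write $F_z(u)=F(z+u\mathbf e)$. On $\Omega$, the density of $u=S(\tilde x)$ satisfies
$$\varphi(u-\tau-\theta)\le\big(\varphi(F_z(u)-\tau-\theta)+\zeta\big)\frac{F_z'(u)}{1-\zeta}.$$
The function $F_z$ is nondecreasing and Lipschitz. A change of variables bounds the probability of this case by $(D(\Delta')+\zeta\Delta')/(1-\zeta)$.

Adding the cases gives $\mathrm{gap}_q(g)\le D(\Delta)+11\zeta\Delta$. If $\Delta\le H$, this is at most $(1+\eta)D(\Delta)$. If $\Delta>H$, we use $\mathrm{gap}_q(g)\le\Phi(\theta)\le(1+\eta)D(\Delta)$. $\square$

### 4.2 A Matching Lower Bound for Every Defense

**The defender's dilemma.** We construct an attack whose output resembles a clean sample with a weaker signal. To resist it, the defense must respond to the small statistical trace that the attack leaves. Any such response departs from the Bayes classifier. The traces of different shapes are nearly orthogonal, so the costs of responding to them add.

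For a set $R$ of area $\alpha\in(0,1)$, define the unit vectors
$$u_R=\frac{\mathbf 1_R}{\sqrt{|R|}},\qquad v_R=\frac{u_R-\sqrt\alpha\,\mathbf e}{\sqrt{1-\alpha}},$$
and let $Y_R=\langle x,v_R\rangle$. Since $v_R\perp\mathbf e$, the variable $Y_R$ is standard normal and depends only on $z$. For a dyadic shape $j$, let $\mathcal R_j$ be the tiling of the grid by $1/\alpha_j$ aligned windows of that shape.

**Lemma 3.** *Let $J$ be a set of dyadic shapes of area at most $1/2$, and let $\psi_j\in L^2(\varphi)$. Then*
$$\operatorname{Var}\Big(\sum_{j\in J}\alpha_j\sum_{R\in\mathcal R_j}\psi_j(Y_R)\Big)\le136\sum_{j\in J}\alpha_j\|\psi_j\|^2 .$$

*Proof.* Let $Z_j=\alpha_j\sum_{R\in\mathcal R_j}\psi_j(Y_R)$. Since $\sum_{R\in\mathcal R_j}v_R=0$, the linear Hermite term of $\psi_j$ cancels. By (F2),
$$|\operatorname{Cov}(Z_j,Z_{j'})|\le\alpha_j\alpha_{j'}\|\psi_j\|\|\psi_{j'}\|\sum_{R\in\mathcal R_j,\,R'\in\mathcal R_{j'}}\langle v_R,v_{R'}\rangle^2 .$$

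For $j=(2^a,2^b)$ and $j'=(2^{a'},2^{b'})$, the numbers $\langle u_R,u_{R'}\rangle$ lie between $0$ and
$$\rho_{jj'}=2^{-(|a-a'|+|b-b'|)/2}.$$
Their sum is $(\alpha_j\alpha_{j'})^{-1/2}$ and their mean is $(\alpha_j\alpha_{j'})^{1/2}$. We obtain $\langle v_R,v_{R'}\rangle$ by subtracting this mean and dividing by $\sqrt{(1-\alpha_j)(1-\alpha_{j'})}\ge1/2$. Centering does not increase a sum of squares, so
$$|\operatorname{Cov}(Z_j,Z_{j'})|\le4\rho_{jj'}\sqrt{\alpha_j\alpha_{j'}}\,\|\psi_j\|\|\psi_{j'}\|.$$
The symmetric matrix $(\rho_{jj'})$ has row sums at most $(3+2\sqrt2)^2<34$, which bounds its operator norm. $\square$

Next we show that an accurate defense behaves like the Bayes classifier at every bounded signal strength. Define
$$\xi_t(z)=\int\big(\mathbf 1\{g(z+s\mathbf e)=1\}-\mathbf 1\{s>0\}\big)\varphi(s-t)\,ds .$$

**Lemma 4.** *For every $A>0$ there is $C$ such that $|\xi_t(z)|+|\partial_t\xi_t(z)|\le C\sqrt{\varepsilon_z}$ for all $g$, all $z$ and all $|t|\le A$.*

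*Proof.* Let $B$ be the disagreement set in (1). The left side is at most $\int_B(1+|s-t|)\varphi(s-t)\,ds$.

If $B\cap[-1,1]$ has length $\beta$, the integral of $|s|$ over it is at least $\beta^2/4$. The lower bound on $\omega$ then gives $\beta=O(\sqrt{\varepsilon_z})$.

By Cauchy–Schwarz, the rest of $B$ contributes at most
$$\sqrt{\varepsilon_z}\,\Big(\int_{|s|>1}\frac{(1+|s-t|)^2\varphi(s-t)^2}{\omega(s)}\,ds\Big)^{1/2}.$$
The integral is bounded uniformly for $|t|\le A$. $\square$

**Theorem 2 (necessity).** *For every $\theta>0$ and $\eta\in(0,1)$ there are $\delta,C>0$ with the following property. Let $J$ be a set of dyadic shapes of area at most $\delta$, and let $\lambda_j\ge0$. If a defense $g$ has $\varepsilon(g)\le\delta$ and*
$$\mathrm{gap}_j(g)\le(1-\eta)\,\Gamma(\alpha_j,\lambda_j)\quad\text{for all }j\in J,$$
*then*
$$\sum_{j\in J}e^{-\lambda_j^2/2}\le C\,\varepsilon(g).$$

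*Proof.* **Normalization.** Choose $H\ge1$ with $D(H)\ge(1-\eta/2)\Phi(\theta)$, and let $\zeta=\eta\gamma_H/24$. Take $\delta\le1/4$ small in terms of these constants. Write $\Delta_j=\Delta(\alpha_j,\lambda_j)$.

Raise any $\lambda_j<1$ to $1$. If $\Delta_j>H$, lower $\lambda_j$ until $\Delta_j=H$. These changes reduce the sum in the conclusion by a factor of at most $\sqrt e$. Since $1-\eta\le(1-\eta/2)^2$, we may assume
$$\lambda_j\ge1,\qquad\Delta_j\le H,\qquad\mathrm{gap}_j(g)\le(1-\eta/2)D(\Delta_j). \tag{8}$$
Put $p_j=e^{-\lambda_j^2/2}$ and $K=\sum_jp_j$.

**The attack.** Fix $j$ and drop the subscript. Let
$$a=\min\{\lambda,(1-\zeta)\Lambda(\alpha)\}\ge1,\qquad d=(a+\lambda)\sqrt{\alpha/(1-\alpha)} .$$
Then $(1-\zeta)\Delta\le d\le2\Delta$ and $d\ge\lambda\sqrt\alpha$.

Choose $R\in\mathcal R_j$ uniformly, and draw $X$ from $P_\theta$ conditioned on $Y_R\ge a$. Set
$$X'=X-(a+\lambda)v_R-d\,\mathbf e=X-\frac{a+\lambda}{\sqrt{1-\alpha}}\,u_R .$$
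The two inputs differ only inside $R$.

We have $S(X)\sim\mathcal N(\theta,1)$ and $S(X')\sim\mathcal N(\theta-d,1)$, each independent of the corresponding $z$-component. Relative to the clean law of $z$, those components have densities
$$\ell=\alpha\sum_{R\in\mathcal R_j}\psi(Y_R),\qquad\tilde\ell=\alpha\sum_{R\in\mathcal R_j}\tilde\psi(Y_R),$$
where
$$\psi(t)=\frac{\mathbf 1\{t\ge a\}}{\bar\Phi(a)},\qquad\tilde\psi(t)=\frac{\mathbf 1\{t\ge-\lambda\}\,\varphi(t+a+\lambda)}{\bar\Phi(a)\,\varphi(t)} .$$
Both functions are nonnegative with Gaussian mean $1$. The second is largest at $t=-\lambda$. So both are bounded by $\varphi(a)/(\bar\Phi(a)\varphi(\lambda))$, which is at most $6\lambda/p$ by (F4). Hence
$$\|\psi\|^2\le6\lambda/p,\qquad\|\tilde\psi\|^2\le6\lambda/p. \tag{9}$$

**The starting point is nearly clean.** Let $N$ count the tiles with $Y_R\ge a$, and let $\mu=\mathbb EN=\bar\Phi(a)/\alpha$. Then $\ell=N/\mu$. By (F4), $\mu\ge\alpha^{-\zeta}/(6\Lambda(\alpha))\ge1$ for small $\delta$.

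Distinct tiles have correlation $-\alpha/(1-\alpha)$. Expanding a product and applying (F3) gives, for $t\ge0$,
$$\mathbb Ee^{tN}=\mathbb E\prod_R\big(1+(e^t-1)\mathbf 1\{Y_R\ge a\}\big)\le e^{\mu(e^t-1)} .$$
So the Chernoff bound applies to $N$. For small $\delta$,
$$\mathbb E\big[\ell\,\mathbf 1\{\ell>1+\zeta\}\big]\le\alpha^{-1}e^{-\zeta^2\mu/3}\le\zeta\sqrt\alpha\le\zeta d .$$

Let $\pi^+$ be the $P_\theta$-probability that $x$ is classified correctly but can be attacked with shape $j$. Every outcome with $g(X)=1$ and $g(X')=-1$ places $X$ in this event. Therefore
$$\Pr(g(X)=1)-\Pr(g(X')=1)\le(1+\zeta)\pi^++\zeta d .$$
The left side equals $D(d)+\mathbb E[\ell\,\xi_\theta]-\mathbb E[\tilde\ell\,\xi_{\theta-d}]$. Since $d\le2H$, Lemma 4 gives
$$\frac{D(d)-(1+\zeta)\pi^+}{d}-\zeta\le\mathbb E\Big[\frac{\tilde\ell-\ell}{d}\,\xi_\theta\Big]+C\,\mathbb E\big[\tilde\ell\sqrt{\varepsilon_z}\,\big]. \tag{10}$$

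**Combining the shapes.** Restore the subscripts. Lemma 3 and (9), together with $d_j^2\ge\alpha_j\lambda_j^2$ and $\alpha_j\lambda_j\le H$, give
$$\mathbb E\Big(\sum_j\frac{p_j}{d_j}(\tilde\ell_j-\ell_j)\Big)^2\le C\sum_j\frac{\alpha_jp_j\lambda_j}{d_j^2}\le CK,$$
$$\mathbb E\Big(\sum_jp_j\tilde\ell_j\Big)^2\le K^2+C\sum_j\alpha_jp_j\lambda_j\le K^2+CHK .$$
Multiply (10) by $p_j$ and sum over $j$. The functions $\xi_\theta$ and $\varepsilon_z$ do not depend on $j$. By Cauchy–Schwarz and Lemma 4, the resulting right side is at most $C'\sqrt{\varepsilon(g)}\,(K+\sqrt K)$.

Apply the same argument to $x\mapsto-g(-x)$, which exchanges the labels, and average the two inequalities. This replaces $\pi_j^+$ by $\mathrm{gap}_j(g)$. By (8),
$$D(d_j)-(1+\zeta)\,\mathrm{gap}_j(g)\ge\tfrac\eta4D(\Delta_j)-\zeta\Delta_j\ge5\zeta\Delta_j\ge2\zeta d_j .$$
We conclude that
$$\zeta K\le C'\sqrt{\varepsilon(g)}\,(K+\sqrt K).$$
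The constant $C'$ does not depend on $\delta$. Once $C'\sqrt\delta\le\zeta/2$, we obtain $K\le(2C'/\zeta)^2\varepsilon(g)$. $\square$

## 5 Evaluation

Our evaluation is analytic. We first give all shapes the same threshold.

**Corollary 1.** *Let $J$ be a nonempty set of dyadic shapes, and let $\lambda=\sqrt{2\ln(|J|/\varepsilon)}$. As $\varepsilon\to0$ and $\max_{j\in J}\alpha_j\to0$, uniformly in $n$ and $J$,*
$$\inf_{g:\ \varepsilon(g)\le\varepsilon}\ \max_{j\in J}\ \frac{\mathrm{gap}_j(g)}{\Gamma(\alpha_j,\lambda)}\longrightarrow1 .$$
*The same holds with the maximum taken over all $q$ with $[q]\in J$.*

*Proof.* Fix $\eta$. Apply Theorem 1 with $e^{-\lambda_j^2/2}=\varepsilon/(C|J|)$, and the contrapositive of Theorem 2 with $e^{-\lambda_j^2/2}=2C\varepsilon/|J|$. Both choices have $\lambda_j=(1+o(1))\lambda$. This changes $\Gamma$ by a factor $1+o(1)$, because $tD'(t)/D(t)$ is bounded on $(0,\infty)$. Now let $\eta\to0$. $\square$

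### 5.1 Known Patch Shape

For $|J|=1$, Corollary 1 is the first-order frontier between clean loss and robustness gap. It shows, for example, that robust accuracy tends to zero if $\alpha\to0$ and $\alpha\ln(1/\varepsilon)\to\infty$. Optimizing along the frontier gives the best robust accuracy.

**Corollary 2.** *For a dyadic shape $j$ of area $\alpha\to0$,*
$$\mathrm{opt}_j=(2+o(1))\,\varphi(\theta)\sqrt{\alpha\ln(1/\alpha)} .$$

*Proof.* For the upper bound, use Corollary 1 with $\varepsilon=\sqrt\alpha$. For the lower bound, a defense with $\varepsilon(g)>\sqrt\alpha\ln(1/\alpha)$ already loses more than claimed. For all other defenses, use Corollary 1 with $\varepsilon=\sqrt\alpha\ln(1/\alpha)$. In both applications $\lambda^2\sim\ln(1/\alpha)$, so $\Delta\sim2\sqrt{\alpha\ln(1/\alpha)}$. $\square$

**Comparison with masking.** Fix an integer $B$ and a collection of at most $\alpha^{-B}$ masks, each of area at most $B\alpha$. Call $g$ a *$B$-mask defense* if it always returns the sign of the sum outside some union of at most $B$ of these masks. The union may depend on the input in any way.

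Double masking [2, 3] always returns a one-mask or two-mask prediction. With such a collection and the sum as base classifier, it is therefore a $B$-mask defense for $B\ge2$. Note that the sum is the Bayes classifier for each fixed mask.

**Corollary 3.** *For fixed $B$ and a dyadic shape $j$ of area $\alpha\to0$, every $B$-mask defense has $\mathrm{loss}_j(g)\ge(\sqrt2-o(1))\,\mathrm{opt}_j$.*

*Proof.* If $g(x)\ne\operatorname{sign}S$, some allowed union $U$, of area $\beta\le B^2\alpha\le1/2$, satisfies
$$|S|\le\Big|n^{-1/2}\sum_{i\in U}x_i\Big|=\big|\sqrt{\beta(1-\beta)}\,Y_U+\beta S\big| .$$
Thus $|S|\le2B\sqrt\alpha\max_U|Y_U|$, and this bound depends only on $z$. There are polynomially many unions in $1/\alpha$, so $\mathbb E\max_UY_U^2=O(\ln(1/\alpha))$. By (1), $\varepsilon(g)=O(\alpha\ln(1/\alpha))$.

Corollary 1 now applies with $\lambda\sim\Lambda(\alpha)$. It gives $\mathrm{gap}_j(g)\ge(2\sqrt2-o(1))\varphi(\theta)\sqrt{\alpha\ln(1/\alpha)}$. $\square$

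Such defenses stay too close to the Bayes classifier to be optimally robust. The bound concerns true robust accuracy, so a tighter certificate cannot remove the factor.

### 5.2 Unknown Patch Shape

We first give the defender a generous clean-accuracy budget $\varepsilon$. For any single known small shape, Corollary 1 gives $\mathrm{gap}_q/\sqrt{\alpha_q}=O(\sqrt{\ln(1/\varepsilon)})$, independently of $n$. One defense cannot do this for all shapes.

**Corollary 4.** *Let $n\to\infty$ and $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(\ln\ln n)$. Let $q$ range over all squares, or over all rectangles, of area at most $1/\ln n$. Then*
$$\inf_{g:\ \varepsilon(g)\le\varepsilon}\ \max_q\ \frac{\mathrm{gap}_q(g)}{\sqrt{\alpha_q}}=(A+o(1))\,\varphi(\theta)\sqrt{\ln\ln n},$$
*where $A=2\sqrt2$ for squares and $A=4$ for rectangles.*

*Proof.* There are $\Theta(\ln n)$ relevant dyadic squares and $\Theta(\ln^2n)$ relevant dyadic rectangles. So $2\lambda\sim A\sqrt{\ln\ln n}$ in Corollary 1. Since $\lambda\sqrt{\alpha_q}\to0$, we have $\Gamma(\alpha_q,\lambda)\le(2+o(1))\varphi(\theta)\lambda\sqrt{\alpha_q}$. This proves the upper bound.

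For the lower bound, keep only the dyadic shapes of area at most $n^{-1/2}$. Their number has the same order. They satisfy $\lambda\le\Lambda(\alpha_j)$, so the estimate for $\Gamma$ is an asymptotic equality. $\square$

We now drop the constraint on clean accuracy and compare one defense with the best defense for each shape.

**Corollary 5.** *Both statements hold for squares and for rectangles.*

*(a) Fix $r>1$, and let $\beta\to0$ with $\beta^r\ge1/n$. Over the dyadic shapes with $\beta^r\le\alpha_j\le\beta$,*
$$\inf_g\max_j\frac{\mathrm{loss}_j(g)}{\mathrm{opt}_j}\longrightarrow\frac{\sqrt r+\sqrt{\min\{r,2\}}}{2}.$$

*(b) Over shapes of all sizes, as $n\to\infty$,*
$$\inf_g\max_q\frac{\mathrm{loss}_q(g)}{\mathrm{opt}_q}=\Theta\left(\sqrt{\frac{\ln n}{\ln\ln n}}\right).$$

*Proof.* (a) Apply Corollary 1 with $\varepsilon=\beta^{r/2}$, which is $o(\mathrm{opt}_j)$ throughout the range. There are $O(\ln^2(1/\beta))$ shapes, so $\lambda^2\sim r\ln(1/\beta)$. At area $\beta^t$, Corollary 2 bounds the ratio by $\frac12\big(\sqrt{r/t}+\sqrt{\min\{r/t,2\}}\big)+o(1)$. This is largest at $t=1$.

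Conversely, a bounded ratio at the smallest shape forces $\varepsilon(g)\le\beta^{r/2}\ln(1/\beta)$ for small $\beta$. Apply Corollary 1 with this budget to the largest shape alone, whose area is at least $\beta/4$.

(b) If $\varepsilon(g)>n^{-1/4}$, the ratio at the $1\times1$ shape is $\Omega(n^{1/4}/\sqrt{\ln n})$ by Corollary 2. Otherwise, take a dyadic square of area $\Theta(1/\ln n)$. Corollary 1 makes its gap $\Omega(1)$, while its optimal loss is $O(\sqrt{\ln\ln n/\ln n})$. This proves the lower bound.

For the upper bound, apply Corollary 1 with $\varepsilon=n^{-1/2}$ to all dyadic shapes of area at most $1/\ln n$. Note that $\mathrm{opt}_q$ is nondecreasing in both side lengths.

If $\alpha_q\le1/\ln n$, then $\mathrm{loss}_q(g)=O(\sqrt{\alpha_q\ln n})$ and $\mathrm{opt}_q\ge\mathrm{opt}_{[q]}=\Omega(\sqrt{\alpha_q\ln\ln n})$. Every larger shape contains a dyadic shape of area between $1/(4\ln n)$ and $1/\ln n$. It therefore has $\mathrm{opt}_q=\Omega(\sqrt{\ln\ln n/\ln n})$, while $\mathrm{loss}_q(g)\le1$. $\square$

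## 6 Discussion

### 6.1 Simple Parameter-Free Aggregators

**Median and truncated mean.** PatchGuard suggests these as parameter-free candidates. They ignore the positions of the features, and Huber's contamination argument [10] shows that every permutation-invariant $g$ has
$$\mathrm{rob}_q(g)\le\tfrac12+\theta/(\alpha_q\sqrt n).$$

To see this, note that the two one-cell laws have total variation distance $v\le\theta/\sqrt n$. They become equal when each is mixed, at rate $v/(1+v)$, with a suitable law. Overwrite a $\mathrm{Bin}(n,v/(1+v))$ number of cells with draws from that law, filling a fixed window first. The resulting multiset is independent of the label. By Markov's inequality, the overwritten cells overflow the window with probability at most $\theta/(\alpha_q\sqrt n)$.

So for $n^{-1/2}\ll\alpha_q\ll1$, these rules are asymptotically no better than chance, although $\mathrm{opt}_q\to0$.

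**A linear-time rule for squares.** Run Algorithm 1 on the nodes of the quadtree, from leaves to root, with one threshold $\lambda\ge1$. When a node $R$ is processed, the score is an odd function of $x_R$ plus terms that ignore $R$. By symmetry, $m$ equals those other terms. Each node therefore adds its children's values, clips the sum at $(\lambda+1)\sigma_R$, and multiplies by $1-p$. A leaf starts from $x_i/\sqrt n$. This takes $O(n)$ arithmetic operations.

By (6), the clean loss is $O(e^{-\lambda^2/2}\ln n)$. A square of side $w$ is covered by at most four nodes of side less than $2w$. By (4), it changes $F$ by at most $16(\lambda+1)\sqrt{\alpha_q}$. Apply (F5) to the measure $\nu$ in the proof of Theorem 1, with $\Omega$ empty. This gives one offset for which $\mathrm{gap}_q=O(\lambda\sqrt{\alpha_q})$ for all squares. Thus the rate for squares in Corollary 4 is attained in linear time, up to a constant factor.

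### 6.2 Limitations and Future Work

**The data model.** Our lower bounds show that no defense can promise a better trade-off on all distributions. They do not predict accuracy on natural images, whose features are dependent and unevenly informative. The upper bounds use the Gaussian assumption. The sharp constants are asymptotic, and we make no numerical claim for patches of 1–3% area.

**Computation and geometry.** For overlapping masks, Algorithm 1 involves nested integrals, and we give no efficient implementation. Attaining the sharp constants efficiently remains open. We also leave open the corresponding trade-off for rotated patches and for several patches.

## 7 Related Work

### 7.1 Adversarial Patch Defenses

PatchGuard, PatchCleanser and PatchCURE [1, 2, 3] certify particular algorithms. CertMask [11] optimizes the geometric coverage of a mask set, and IBCD [12] estimates an unknown patch size by repeated masking. These works do not bound the accuracy of arbitrary defenses.

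### 7.2 Limits of Robust Classification

The closest results are those of Delgosha, Hassani and Pedarsani [4, 5]. In our data model, they show that truncation asymptotically neutralizes $n^{1/2-c}$ scattered corruptions, while $n^{1/2+c}$ defeat every classifier. At that resolution they find no trade-off with clean accuracy. We treat contiguous patches and resolve the vanishing excess error, where a trade-off does appear.

Bhagoji, Cullina and Mittal [13] use couplings to bound robust risk. Dobriban et al. [14] give Gaussian trade-offs for norm-bounded attacks. We know of no earlier sharp trade-off for sliding patches, or for many shapes at once.

### 7.3 Robust and Adaptive Statistics

Clipping, and its cost in statistical efficiency, go back to Huber [10]. Logarithmic costs of adaptation are classical in estimation [15]. Iterated-logarithm costs arise in adaptive testing [16], and our use of second moments over nearly orthogonal scales follows that tradition. Luo and Gao [17] prove a cost of unknown contamination for confidence intervals.

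### 7.4 Repairing Functions

Jha and Raskhodnikova [18] make a function Lipschitz one coordinate at a time, without undoing earlier repairs. Sequential clipping follows that plan for overlapping blocks. The contraction argument in Lemma 1(b) is due to Crandall and Tartar [9].

## 8 Conclusion

For independent Gaussian features and one small rectangular patch, a single inequality governs secure aggregation: the clean-accuracy costs of the defended shapes add. It determines the optimal robust accuracy to first order and shows that masking boundedly many windows of the sum is suboptimal. It also shows that a parameter-free defense pays an unbounded but slowly growing price.

## References

[1] C. Xiang, A. N. Bhagoji, V. Sehwag, P. Mittal. PatchGuard: A provably robust defense against adversarial patches via small receptive fields and masking. USENIX Security, 2021. arXiv:2005.10884.

[2] C. Xiang, S. Mahloujifar, P. Mittal. PatchCleanser: Certifiably robust defense against adversarial patches for any image classifier. USENIX Security, 2022. arXiv:2108.09135.

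[3] C. Xiang, T. Wu, S. Dai, J. Petit, S. Jana, P. Mittal. PatchCURE: Improving certifiable robustness, model utility, and computation efficiency of adversarial patch defenses. USENIX Security, 2024. arXiv:2310.13076.

[4] P. Delgosha, H. Hassani, R. Pedarsani. Robust classification under $\ell_0$ attack for the Gaussian mixture model. arXiv:2104.02189.

[5] P. Delgosha, H. Hassani, R. Pedarsani. Binary classification under $\ell_0$ attacks for general noise distribution. arXiv:2203.04855.

[6] V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

[7] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 1962.

[8] W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.

[9] M. G. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 1980.

[10] P. J. Huber. Robust estimation of a location parameter; A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 1964 and 1965.

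[11] CertMask: Certifiable defense against adversarial patches via theoretically optimal mask coverage. arXiv:2511.09834.

[12] D. Yang, Y. Huang, Q. Guo, F. Juefei-Xu, M. Hu, Y. Liu, G. Pu. Architecture-agnostic iterative black-box certified defense against adversarial patches. arXiv:2305.10929.

[13] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[14] E. Dobriban, H. Hassani, D. Hong, A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.

[15] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1991.

[16] V. G. Spokoiny. Adaptive hypothesis testing using wavelets. *Annals of Statistics*, 1996.

[17] Y. Luo, C. Gao. Adaptive robust confidence intervals. arXiv:2410.22647.

[18] M. Jha, S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM Journal on Computing*, 2013.
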